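\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hT}{\hat{\Theta}}
\newcommand{\tT}{\tilde{\Theta}}

\title{\LARGE \bf
The Critical Forgetting Factor for Local Stability of Incremental Policy Iteration on Unknown Nonlinear Systems
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incremental policy iteration fits a linear model to state and input increments by recursive least squares and applies the optimal policy of that model. This paper determines which forgetting factors $\kappa$ guarantee local stability of the resulting loop. We consider noise-free plants with a Lipschitz Jacobian, quadratic costs, no probing signal, and policy iteration run to convergence at each sample. Let $\rho\in(0,1)$ be the spectral radius of the optimally controlled linearization. Started from the exact linearization, the algorithm is locally stable for all such plants if and only if $\kappa>\rho^4$. Its excess cost is then of fourth order in the initial condition. For $\kappa<\rho^4$, every controllable single-input linear plant with at least four states has an arbitrarily small $C^2$ perturbation for which some arbitrarily small initial conditions produce arbitrarily large inputs. A quadratic example shows that the threshold persists when the estimate is projected onto a compact convex set of stabilizable models. We also prove local stability from a destabilizing initial policy when $\kappa<1$ and the estimates are confined to a compact set of models that satisfy the same inequality and create no spurious equilibrium.
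\end{abstract}

\section{Introduction}
Adaptive dynamic programming computes optimal feedback from data. Its incremental variants avoid a global model of a nonlinear plant. They fit a linear model to recent increments of the state and the input, and apply linear-quadratic methods to it~\cite{Sieberling,Zhou}. Meng, Wang, and Zhao~\cite{Meng} combine this idea with discounted policy iteration, which needs no initially stabilizing policy~\cite{deBrusse}. Their incremental policy iteration (IPI) identifies the model by recursive least squares (RLS) with a forgetting factor $\kappa$, and adds no probing signal online.

The analysis in~\cite{Meng} takes the accuracy of RLS as given~\cite[Lemma~1]{Meng} and puts no condition on $\kappa$. In closed loop, however, successful regulation removes the data on which the estimator depends, while the Taylor remainder keeps biasing the fit. This leaves a basic question: \emph{when does the complete loop, estimator included, stabilize a nonlinear plant?} One might expect a positive answer near an equilibrium, where the remainder is negligible compared with the state.

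Existing results do not decide this. RLS with forgetting converges exponentially under persistent excitation~\cite{Johnstone}, and recent designs keep injecting a signal for that purpose~\cite{Oveissi}. Its analysis without excitation in~\cite{Bittanti} is for exactly linear plants. Covariance wind-up~\cite{Fortescue}, bursting~\cite{Anderson}, and instability caused by unmodeled dynamics~\cite{Rohrs} are classical. For gradient-type estimators, projection onto a convex parameter set restores robustness~\cite{Ydstie,Miller}. The closest recent result~\cite{Bartos} proves $\ell^2$-stability of linear-quadratic control with a projected least mean squares estimator, for linear time-varying plants in a small parameter set. We know of no earlier necessary and sufficient condition on $\kappa$ for nonlinear plants.

This paper shows that the answer is governed by the fourth power of the optimal closed-loop rate $\rho$. The remainder decays like $\rho^{2k}$, and the estimator weights its square by $\kappa^{-k}$. All results concern noise-free plants, small initial conditions, and policy iteration run to convergence. There are three contributions.
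\begin{itemize}
\item[i)] For $\kappa>\rho^4$ and an accurate initial model, IPI is locally exponentially stable and nearly optimal for the nonlinear plant (Theorem~\ref{th1}). Under Assumption~\ref{as1} and the corresponding inequality, it is locally $\mathcal{KL}$-stable even from a destabilizing initial policy if $\kappa<1$ (Theorem~\ref{th2}), but not if $\kappa=1$.
\item[ii)] The threshold is exact. Below it, stability fails for some plant with any given controllable single-input linearization of order at least four (Theorem~\ref{th3}). Over all plants, the condition $\kappa>\rho^4$ is necessary and sufficient (Corollary~\ref{cor}). These failures occur with an exact initial model, without noise or hidden states.
\item[iii)] Projection does not remove the threshold. For one quadratic plant, the projected algorithm is locally stable when $\kappa>\rho^4$. When $\kappa<\rho^4$, its state diverges from an open set of initial conditions accumulating at the origin, although all gains stay bounded (Theorem~\ref{th4}).
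\end{itemize}

\section{Preliminaries}
\subsection{Notations}
The Euclidean and Frobenius norms are denoted by $|\cdot|$. For a positive definite matrix $X$, let $|z|_X^2:=z^\top Xz$ and $\|E\|_X^2:=\operatorname{tr}(EXE^\top)$. Tuples such as $(x,u)$ are column vectors, and $\Delta z_k:=z_k-z_{k-1}$. The class $\mathcal{KL}$ has its usual meaning. The letter $C$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on fixed problem data, and not on time, on the initial condition, or on the choice of plant within its class.

\subsection{Model and cost function}
Consider the system
\begin{equation}\label{eq:plant}
x_{k+1}=f(z_k)=\Theta z_k+r(z_k),\quad z_k:=(x_k,u_k),
\end{equation}
with $x_k\in\R^n$, $u_k\in\R^m$, $f(0)=0$, and $\Theta=[A\ B]:=Df(0)$. Let $\mathcal{F}(\Theta,L)$ be the class of such maps whose Jacobian is $L$-Lipschitz, where $L>0$. On this class,
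\begin{equation}\label{eq:rem}
|r(z+\omega)-r(z)|\le L(|z|+|\omega|)|\omega|.
\end{equation}
Given $\gamma\in(0,1]$ and positive definite $Q$ and $R$, the cost is
\begin{equation*}
J_\gamma:=\sum_{k=0}^\infty\gamma^kz_k^\top Wz_k,\quad W:=\operatorname{diag}(Q,R).
\end{equation*}
Its infimum over all input sequences for~\eqref{eq:plant} is $V_\gamma^\star(x_0)$.

Let $\mathcal{S}$ be the open set of models $\hT=[\hat A\ \hat B]$ for which $(\sqrt\gamma\hat A,\sqrt\gamma\hat B)$ is stabilizable. For $\hT\in\mathcal{S}$, the optimal cost of the model is $x^\top Px$, where $P=P(\hT)$ is the unique positive definite solution of
\begin{equation}\label{eq:ric}
\begin{gathered}
P=Q+\gamma\hat A^\top PF,\quad F:=\hat A+\hat BK,\quad K:=\Gamma\hat A,\\
\Gamma:=-\gamma(R+\gamma\hat B^\top P\hat B)^{-1}\hat B^\top P.
\end{gathered}
\end{equation}
These matrices are analytic in $\hT$, and $\sqrt\gamma F$ is Schur stable~\cite{Lancaster}. Policy iteration on the model converges to $P$ from every linear policy of finite cost~\cite{Hewer}. Write $\rho(\hT)$ for the spectral radius of $F(\hT)$. Throughout, $\Theta\in\mathcal{S}$ and $\rho:=\rho(\Theta)<1$. Without an argument, $P$, $K$, and $F$ are evaluated at $\Theta$.

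\section{Problem Formulation}
\subsection{Incremental policy iteration}
Algorithm~\ref{alg} states the loop. The set $\mathcal{C}$ is closed and convex, and contains $\Theta$ and $\hT_0$. In the \emph{unprojected} case it is the whole space, and the update is
\begin{equation}\label{eq:rls}
\hT_{k+1}=\hT_k+e_k(\Lambda_{k+1}\phi_k)^\top,\quad e_k:=\Delta x_{k+1}-\hT_k\phi_k.
\end{equation}
This is the estimator of~\cite{Meng}. The control law is that of~\cite[Section~V]{Meng}, with the value matrix at its limit~\eqref{eq:ric}. For other sets $\mathcal{C}$, the update is~\eqref{eq:rls} followed by the usual projection in the norm $\|\cdot\|_{\Lambda_{k+1}^{-1}}$~\cite{Goodwin}. The run is undefined from the first time at which $\hT_k\notin\mathcal{S}$.

\begin{algorithm}[tb]
\caption{Incremental Policy Iteration}\label{alg}
\KwIn{$z_{-1}$, $x_0=f(z_{-1})$, model $\hT_0$, covariance $\Lambda_0\succ0$, forgetting factor $\kappa\in(0,1]$, set $\mathcal{C}$}
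\For{$k=0,1,2,\dots$}{
\textbf{Policy iteration:} compute $\Gamma(\hT_k)$\;
$q_k:=x_k+\hat A_k\Delta x_k-\hat B_ku_{k-1}$\;
apply $u_k:=\Gamma(\hT_k)q_k$ and measure $x_{k+1}$\;
\textbf{RLS identification:} $\phi_k:=\Delta z_k$\;
$\Lambda_{k+1}^{-1}:=\kappa\Lambda_k^{-1}+\phi_k\phi_k^\top$\;
let $\hT_{k+1}$ minimize over $\Theta'\in\mathcal{C}$
$\mathcal{J}_k(\Theta'):=\kappa\|\Theta'-\hT_k\|^2_{\Lambda_k^{-1}}+|\Delta x_{k+1}-\Theta'\phi_k|^2$\;
}
\end{algorithm}

Put $\tT_k:=\hT_k-\Theta$ and $\nu_k:=r(z_k)-r(z_{k-1})$, so that $\Delta x_{k+1}=\Theta\phi_k+\nu_k$. The standard least squares energy inequality takes the following form.

\begin{lemma}\label{le1}
Let $V_k:=\kappa^{-k}\|\tT_k\|^2_{\Lambda_k^{-1}}$, and define $\alpha_k\ge0$ by $\alpha_k^2:=\kappa^{-k-1}\mathcal{J}_k(\hT_{k+1})$. Then
\begin{subequations}
\begin{gather}
V_{k+1}+\alpha_k^2\le V_k+\kappa^{-k-1}|\nu_k|^2,\label{eq:en}\\
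\|\tT_k\|^2_{\Lambda_0^{-1}}\le V_k,\qquad|\hT_{k+1}-\hT_k|\le C\alpha_k,\label{eq:step}\\
|\tT_k\phi_k|\le|\nu_k|+\alpha_k(\kappa^{k/2}+C|\phi_k|).\label{eq:pred}
\end{gather}
\end{subequations}
\hfill$\square$
\end{lemma}

\textit{Proof.}
Since $\hT_{k+1}$ minimizes a quadratic function over a convex set containing $\Theta$,
\begin{equation*}
\mathcal{J}_k(\Theta)\ge\mathcal{J}_k(\hT_{k+1})+\|\tT_{k+1}\|^2_{\Lambda_{k+1}^{-1}}.
\end{equation*}
This is~\eqref{eq:en}. The inequality $\kappa^{-k}\Lambda_k^{-1}\succeq\Lambda_0^{-1}$ gives~\eqref{eq:step}. The second term of $\mathcal{J}_k$ gives $|\nu_k-\tT_{k+1}\phi_k|\le\kappa^{k/2}\alpha_k$, and~\eqref{eq:pred} follows.\hfill$\blacksquare$

The input can be written as
\begin{equation}\label{eq:u}
u_k=K(\hT_k)x_k+\Gamma(\hT_k)(x_k-\hT_kz_{k-1}).
\end{equation}
With the estimate frozen at $\hT$, the loop therefore has linearization $z_k=M(\hT)z_{k-1}$, where
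\begin{equation*}
M(\hT):=\begin{bmatrix}I\\K(\hT)\end{bmatrix}\Theta+\begin{bmatrix}0\\\Gamma(\hT)\end{bmatrix}(\Theta-\hT).
\end{equation*}
The matrix $M(\Theta)$ has spectral radius $\rho$. We call the initial policy \emph{destabilizing} if $M(\hT_0)$ has spectral radius greater than one.

Write $s_k:=|z_{k-1}|$ and $\varepsilon:=s_0$. If $\hT_k$ lies in a fixed compact subset of $\mathcal{S}$ and $s_k\le1$, then for some constant $a\ge2$,
\begin{equation}\label{eq:loc}
|z_k-M(\hT_k)z_{k-1}|+|\nu_k|\le Cs_k^2,\quad s_{k+1}\le as_k.
\end{equation}

The next assumption is used when the initial model is not close to $\Theta$.

\begin{assumption}\label{as1}
There is a compact set $\mathcal{K}\subset\mathcal{S}$ such that $1$ is not an eigenvalue of $M(\hT)$ for any $\hT\in\mathcal{K}$, and one of the following holds:
\begin{itemize}
\item[(a)] $\mathcal{C}=\mathcal{K}$;
\item[(b)] the algorithm is unprojected, and $\mathcal{K}$ is a ball centered at $\Theta$ in the norm $\|\cdot\|_{\Lambda_0^{-1}}$, with $\hT_0$ in its interior.
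\end{itemize}
We then write $\bar\rho:=\max_{\hT\in\mathcal{K}}\rho(\hT)$.\hfill$\square$
\end{assumption}

\begin{remark}
The eigenvalue condition excludes spurious equilibria, which an estimator driven by increments cannot see. It allows destabilizing policies. For example, take $A=0$, $B=5$, $Q=R=\gamma=1$, and $\mathcal{K}=\{0\}\times[1,5]$. Then $\bar\rho=0$, and $M(\hT)$ has eigenvalues $0$ and $-\hat B(5-\hat B)/(1+\hat B^2)\le0$. The latter equals $-2$ at $\hat B=1$.\hfill$\square$
\end{remark}

\subsection{Study objectives}
Since the remainder is unknown, stability is required uniformly over its class.

\begin{definition}[Local robust stability]\label{def1}
Algorithm~\ref{alg} is \emph{locally robustly stable} on $\mathcal{F}(\Theta,L)$ if there are $\varepsilon_0>0$ and $\beta\in\mathcal{KL}$ with the following property. For every $f\in\mathcal{F}(\Theta,L)$ and $|z_{-1}|\le\varepsilon_0$, the run is defined for all $k\ge0$ and $|z_k|\le\beta(|z_{-1}|,k)$.\hfill$\square$
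\end{definition}

We seek to
\begin{itemize}
\item[i)] bound the excess cost $J_\gamma-V_\gamma^\star(x_0)$ incurred on the nonlinear plant, and
\item[ii)] find the forgetting factors for which Definition~\ref{def1} holds.
\end{itemize}

\section{Main Results}
\subsection{Near-optimality}
We begin with an accurate initial model. The stability argument resembles the bounded deterioration argument for quasi-Newton methods~\cite{Broyden}. The fourth-order term is the usual loss of linear-quadratic control on a known nonlinear plant; compare~\cite{Lukes}.

\begin{theorem}\label{th1}
Let $\rho^4<\kappa\le1$ and $\rho<\lambda<\kappa^{1/4}$. If $|\tT_0|+\varepsilon$ is small enough, then for every $f\in\mathcal{F}(\Theta,L)$ the run is defined for all $k$, and
\begin{gather}
|z_k|\le C\lambda^k\varepsilon,\qquad|\tT_k|\le C(|\tT_0|+\varepsilon^2),\label{eq:exp}\\
J_\gamma-V_\gamma^\star(x_0)\le C(|\tT_0|^2+\varepsilon^2)\varepsilon^2.\label{eq:opt}
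\end{gather}
\hfill$\square$
\end{theorem}

\textit{Proof.}
Choose a norm in which $M(\Theta)$ has operator norm less than $\lambda$. By~\eqref{eq:loc}, there is $\delta>0$ such that the step from $z_{j-1}$ to $z_j$ contracts this norm by $\lambda$ whenever $|\tT_j|+s_j\le\delta$. Suppose this condition holds for $j\le k$. Then $s_j\le C\lambda^j\varepsilon$ for $j\le k+1$, and Lemma~\ref{le1} gives
\begin{equation*}
|\tT_{k+1}|^2\le C|\tT_0|^2+C\varepsilon^4\sum_{j\ge0}(\lambda^4/\kappa)^j.
\end{equation*}
The series converges. Hence the condition also holds at $k+1$ when $|\tT_0|+\varepsilon$ is small, which proves~\eqref{eq:exp}.

Define $g_k:=Wz_k+\gamma\Theta^\top Px_{k+1}-(Px_k,0)$. By~\eqref{eq:ric}, this vector would vanish if $u_k=Kx_k$ and $r(z_k)=0$. Thus~\eqref{eq:u} and~\eqref{eq:exp} give
\begin{equation*}
|g_k|\le C(|\tT_0|+\varepsilon)\varepsilon\lambda^k.
\end{equation*}
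Let $z_k'=z_k+\omega_k$ be any trajectory of~\eqref{eq:plant} from $x_0$ with finite cost $J_\gamma'$. Expand the cost, substitute the definition of $g_k$ for $Wz_k$, and use
\begin{equation*}
\Theta\omega_k=x_{k+1}'-x_{k+1}-r(z_k')+r(z_k).
\end{equation*}
The terms $\gamma^kx_k^\top P(x_k'-x_k)$ telescope to zero, leaving
\begin{multline*}
J_\gamma'-J_\gamma=\sum_{k\ge0}\gamma^k\big[\omega_k^\top W\omega_k+2g_k^\top\omega_k\\
+2\gamma x_{k+1}^\top P(r(z_k')-r(z_k))\big].
\end{multline*}
By~\eqref{eq:rem}, for small $\varepsilon$ the bracket is at least
\begin{equation*}
\tfrac12\omega_k^\top W\omega_k-C(|\tT_0|+\varepsilon)\varepsilon\lambda^k|\omega_k|.
\end{equation*}
Minimizing over $\omega_k$ and summing proves~\eqref{eq:opt}.\hfill$\blacksquare$

\subsection{Robust stability}
A poor model may destabilize the plant. The next proposition shows that every mode slower than $\bar\rho$ is then visible in the incremental prediction error. It is a version of Morse's detectability principle for certainty equivalence~\cite{Morse}.

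\begin{proposition}\label{pr1}
Let Assumption~\ref{as1} hold, let $\lambda_0>\bar\rho$, and put $E(\hT):=(\hT-\Theta)(M(\hT)-I)$. There is a positive definite matrix $X(\hT)$, Lipschitz on $\mathcal{K}$, such that
\begin{equation}\label{eq:lmi}
M^\top XM\prec\lambda_0^2X+E^\top E\quad\text{on }\mathcal{K}.
\end{equation}
\hfill$\square$
\end{proposition}

\textit{Proof.}
Fix $\hT\in\mathcal{K}$. Suppose that $Mz=\mu z$ and $Ez=0$, with $z\ne0$ and $\mu\ne0$. Since $\mu\ne1$, we have $\hT z=\Theta z$. Hence $\mu z=(\hT z,K(\hT)\hT z)$, and $\hT z$ is an eigenvector of $F(\hT)$ with eigenvalue $\mu$. Thus $|\mu|\le\bar\rho$.

By the Hautus test, some matrix $M-HE$ has spectral radius less than $\lambda_0$. Take a quadratic norm in which its operator norm is less than $\lambda_0$. By Young's inequality, a small multiple of the matrix of this norm satisfies~\eqref{eq:lmi} at $\hT$, and therefore near $\hT$. Inequality~\eqref{eq:lmi} is convex in $X$, so a smooth partition of unity completes the proof.\hfill$\blacksquare$

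\begin{theorem}\label{th2}
Let Assumption~\ref{as1} hold and $\bar\rho^{\,4}<\kappa<1$. Then Algorithm~\ref{alg} is locally robustly stable on $\mathcal{F}(\Theta,L)$. More precisely, there are $\theta>0$ and $\lambda\in(0,1)$ such that $|z_k|\le C\varepsilon^\theta\lambda^k$ for all $k$ and all small $\varepsilon$.\hfill$\square$
\end{theorem}

\textit{Proof.}
Assume $\varepsilon>0$, the other case being trivial. Choose
\begin{equation*}
\max\{\bar\rho,\sqrt\kappa\}<\lambda_0<\lambda<\kappa^{1/4}.
\end{equation*}
For a small fixed $\delta>0$, we prove by induction on $k$ that
\begin{equation}\label{eq:boot}
\textstyle\sum_{j\le k}\kappa^{-j}s_j^4\le\delta.
\end{equation}
This holds at $k=0$ for small $\varepsilon$. Suppose it holds at $k$. Applying~\eqref{eq:loc} and Lemma~\ref{le1} successively for $j\le k$ gives
\begin{equation*}
\textstyle V_{j+1}+\sum_{i\le j}\alpha_i^2\le V_0+C\delta.
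\end{equation*}
In both cases of Assumption~\ref{as1}, it follows that $\hT_j\in\mathcal{K}$ for $j\le k+1$.

Since $\phi_j=(M(\hT_j)-I)z_{j-1}+O(s_j^2)$, inequality~\eqref{eq:pred} gives
\begin{equation*}
|E(\hT_j)z_{j-1}|\le\alpha_j\kappa^{j/2}+C(\alpha_j+s_j)s_j.
\end{equation*}
Let $Y_j:=|z_{j-1}|_{X(\hT_j)}$. By~\eqref{eq:lmi} and~\eqref{eq:step}, for $j\le k$ and small $\delta$,
\begin{align*}
Y_{j+1}&\le(\lambda_0+C\delta^{1/4}+C\alpha_j)Y_j+C\kappa^{j/2}\\
&\le\lambda e^{C\alpha_j^2}Y_j+C\kappa^{j/2}.
\end{align*}
The sum of the $\alpha_j^2$ is bounded and $\sqrt\kappa<\lambda$. Therefore
\begin{equation}\label{eq:restart}
s_i\le C\lambda^{i-j}(s_j+\kappa^{j/2}),\quad j\le i\le k+1.
\end{equation}

Let $j_0$ be the largest integer with $a^{j_0}\varepsilon\le\kappa^{j_0/2}$. Use~\eqref{eq:loc} up to time $j_0$ and~\eqref{eq:restart} afterwards. For $i\le k+1$, this yields
\begin{equation}\label{eq:tent}
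s_i\le\begin{cases}a^{i-j_0}\kappa^{j_0/2},&i\le j_0,\\C\lambda^{i-j_0}\kappa^{j_0/2},&i>j_0.\end{cases}
\end{equation}
Since $\lambda^4<\kappa$, we get $\sum_{i\le k+1}\kappa^{-i}s_i^4\le C\kappa^{j_0}$. This is at most $\delta$ for small $\varepsilon$, because $j_0\to\infty$ as $\varepsilon\to0$. The induction is complete.

Finally,~\eqref{eq:tent} gives $s_i\le C\lambda^i(\sqrt\kappa/\lambda)^{j_0}\le C\lambda^i\varepsilon^\theta$, with $\theta=\ln(\lambda/\sqrt\kappa)/\ln(a/\sqrt\kappa)$.\hfill$\blacksquare$

Neither the eigenvalue condition nor the condition $\kappa<1$ can be dropped.

\begin{proposition}\label{pr2}
Let $\hT_0\in\mathcal{S}$. Local robust stability fails if $1$ is an eigenvalue of $M(\hT_0)$. It also fails if $\kappa=1$ and the initial policy is destabilizing.\hfill$\square$
\end{proposition}

\textit{Proof.}
Take $r=0$. In the first case, every real eigenvector for the eigenvalue $1$ is a rest point of the loop, since its increments vanish and the estimate does not move.

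In the second case, put $M=M(\hT_0)$. Choose $b>1$ below its spectral radius and different from the moduli of its eigenvalues. Splitting $M/b$ into expanding and contracting parts gives a symmetric $X$, with a positive eigenvalue, such that $M^\top XM\succeq b^2X+I$. Let $Y_k:=z_{k-1}^\top Xz_{k-1}$, and start arbitrarily near the origin with $Y_0>0$.

Suppose that $s_k\le\delta$ for all $k$. While $\hT_k$ is near $\hT_0$, we have $Y_{k+1}\ge b^2Y_k+s_k^2/2$, so $\sum_{j\le k}s_j^2\le C\delta^2$. Since $\Lambda_{k+1}\preceq\Lambda_0$ and projection is nonexpansive,
\begin{equation*}
|\hT_{k+1}-\hT_k|\le C|e_k||\phi_k|\le Cs_k^2.
\end{equation*}
For small fixed $\delta$, the estimate thus stays near $\hT_0$ forever. Then $Y_k\to\infty$, a contradiction.\hfill$\blacksquare$

\subsection{Instability below the threshold}
We now show that the remainder can defeat the unprojected algorithm as soon as $\kappa<\rho^4$. The first step describes the gain near a model that is not stabilizable.

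\begin{lemma}\label{le2}
Let $\Theta^\circ=[A^\circ\ B^\circ]$ have controllable subspace $\eta^\perp$, where $\eta\ne0$, $\eta^\top A^\circ=\mu\eta^\top$, and $\sqrt\gamma|\mu|>1$. Let $\Theta_j\in\mathcal{S}$ tend to $\Theta^\circ$, and let $q_j\to q$ with $\eta^\top q\ne0$. Then $|\Gamma(\Theta_j)q_j|\to\infty$.\hfill$\square$
\end{lemma}

\textit{Proof.}
Choose $K^\circ$ so that $A^\circ+B^\circ K^\circ$ is nilpotent on $\eta^\perp$. For large $j$, the matrix $A_j+B_jK^\circ$ has an invariant hyperplane $\mathcal{H}_j\to\eta^\perp$ on which its powers decay exponentially, uniformly in $j$. Hence $x^\top P(\Theta_j)x\le C|x|^2$ on $\mathcal{H}_j$. The vector $\Gamma(\Theta_j)x$ minimizes $|u|_R^2+\gamma|x+B_ju|^2_{P(\Theta_j)}$. Comparison with $u=0$ gives $|\Gamma(\Theta_j)x|\le C|x|$ on $\mathcal{H}_j$.

If $\Gamma(\Theta_j)q_j$ were bounded along a subsequence, then $\Gamma(\Theta_j)$ would be bounded too. A limit of the closed-loop matrices would have spectral radius at most $\gamma^{-1/2}$. This is impossible, because it has the eigenvalue $\mu$.\hfill$\blacksquare$

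\begin{theorem}\label{th3}
Let $m=1$ and let $(A,B)$ be controllable. Suppose that $n\ge4$, or that $n=3$ and $F$ has a real eigenvalue of modulus $\rho$. Consider the unprojected algorithm with $\hT_0=\Theta$, any $\Lambda_0\succ0$, and $\kappa<\rho^4$. For every $L>0$ there are a $C^2$ plant $f\in\mathcal{F}(\Theta,L)$ and initial conditions $z_{-1}^{(j)}\to0$ such that the $j$th run is defined up to a time $k$ at which $|u_k|\ge j$.\hfill$\square$
\end{theorem}

\textit{Proof.}
Let $\mathcal{W}$ be a real invariant subspace of $F$ belonging to an eigenvalue of modulus $\rho$. Take it of dimension one if there is a real such eigenvalue, and of dimension two otherwise. Then $n-\dim\mathcal{W}\ge2$. In a suitable norm, $F$ acts on $\mathcal{W}$ as $\rho$ times an isometry. Put $\mathcal{Z}:=\{(x,Kx):x\in\mathcal{W}\}$ and fix a nonzero $z_{-1}\in\mathcal{Z}$. In this proof, constants may depend on $z_{-1}$.

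Let $z_k^\circ=(x_k^\circ,Kx_k^\circ)\in\mathcal{Z}$ be the run for $r=0$. For a large $N$, we set $r(z_k)=0$ for $k<N$ and choose the two values $r(z_N)$ and $r(z_{N+1})$. This amounts to choosing the errors $e_N$ and $e_{N+1}$.

\emph{Step 1: the covariance.}
Up to time $N$ we have $\hT_k=\Theta$ and $z_k=z_k^\circ$. Therefore
\begin{equation*}
\Lambda_{N+1}^{-1}=\kappa^{N+1}\Lambda_0^{-1}+D_N,
\end{equation*}
where $D_N\succeq0$ has range $\mathcal{Z}$. The last two regressors alone show that $D_N\succeq C^{-1}\rho^{2N}I$ on $\mathcal{Z}$. Block inversion along $\mathcal{Z}\oplus\mathcal{Z}^\perp$ gives
\begin{equation}\label{eq:cov}
\Lambda_{N+1}=\kappa^{-N-1}\Pi+O(\rho^{-2N}).
\end{equation}
Here $\Pi:=Z(Z^\top\Lambda_0^{-1}Z)^{-1}Z^\top$, and the columns of $Z$ form a basis of $\mathcal{Z}^\perp$. The kernel of $\Pi$ is $\mathcal{Z}$.

\emph{Step 2: the first error.}
Put $\sigma:=\kappa^{N/2}/N$ and $e_N:=\sigma h$, where $h\in\R^n$ will be fixed independently of $N$. By~\eqref{eq:rls} and~\eqref{eq:cov}, the matrix $\tT_{N+1}$ is linear in $h$ and is $O(\sigma\rho^{-N})=o(1)$. Expanding~\eqref{eq:u} gives
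\begin{equation*}
z_{N+1}=z_{N+1}^\circ+\sigma(h,U_Nh)+o(\sigma),
\end{equation*}
with bounded row vectors $U_N$ that do not depend on $h$. Pass to a subsequence on which $U_N\to U$.

Write $\phi:=\phi_{N+1}$. By~\eqref{eq:cov}, $\phi^\top\Lambda_{N+1}\phi$ is bounded, and
\begin{equation*}
y_N:=\sigma^{-1}\kappa^{N+1}\Lambda_{N+1}\phi\ \to\ y(h):=\Pi(h,Uh).
\end{equation*}
Set $\beta:=\sigma^{-1}\kappa^{N+1}(\kappa+\phi^\top\Lambda_{N+1}\phi)$. This number is of exact order $N\kappa^{N/2}$. Since $\kappa<\rho^4$,
\begin{equation}\label{eq:scales}
\sigma=o(\beta),\qquad\beta=o(\rho^{2N}).
\end{equation}
For $v\in\R^n$, the choice $e_{N+1}:=\beta v$ yields
\begin{equation}\label{eq:jump}
\begin{aligned}
\hT_{N+2}&=\hT_{N+1}+vy_N^\top,\\
x_{N+2}&=x_{N+2}^\circ+\beta v+O(\sigma).
\end{aligned}
\end{equation}
Moreover, since $\Pi$ vanishes on $\mathcal{Z}$,
\begin{equation}\label{eq:yz}
|y_N^\top z|\le C_0\beta\rho^{-N}|z|,\quad z\in\mathcal{Z},
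\end{equation}
for large $N$, with $C_0$ independent of $h$.

\emph{Step 3: an uncontrollable model.}
Consider the polynomial
\begin{equation*}
\pi_h(s):=\det\begin{bmatrix}[A-sI\ \ B]\\y(h)^\top\end{bmatrix}.
\end{equation*}
If $\pi_h\equiv0$, then $y(h)$ is orthogonal to all the vectors $((sI-A)^{-1}B,1)$. By controllability these span $\R^{n+1}$, so $y(h)=0$ and $h\in\mathcal{W}$. Hence the linear family $\{\pi_h\}$ contains two independent polynomials. Their Wronskian has finitely many zeros. For every large real $\mu$, we can therefore choose $h$ so that $\mu$ is a simple root of $\pi_h$. Fix such $\mu$ and $h$, with $\sqrt\gamma\mu>1$ and $\mu$ large enough for Step~4.

Define $\pi_N$ in the same way from $\hT_{N+1}$ and $y_N$. For large $N$, the model $\hT_{N+1}$ is controllable and $\pi_N$ has a simple real root $\mu_N\to\mu$. For each complex root $s$ of $\pi_N$ there is a unique $\eta(s)\ne0$ with
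\begin{equation}\label{eq:eta}
\eta(s)^\top[\hat A_{N+1}-sI\ \ \hat B_{N+1}]=-y_N^\top.
\end{equation}
Distinct roots give distinct vectors. The real vector $\eta:=\eta(\mu_N)$ has a nonzero limit as $N\to\infty$.

Adding $vy_N^\top$ to the model does not change $\pi_N$. Thus the characteristic polynomial of the uncontrollable part of $\hT_{N+2}$ divides $\pi_N$. By the Hautus test, a root $s$ is uncontrollable exactly when $\eta(s)^\top v=1$. Choose $v^\circ$, bounded in $N$, that satisfies this equation for $s=\mu_N$ and for no other root. For $v=v^\circ$, the model $\hT_{N+2}$ has controllable subspace $\eta^\perp$ and uncontrollable eigenvalue $\mu_N$. For almost every other $v$, it is controllable.

\emph{Step 4: the input.}
Apply~\eqref{eq:eta} to $(x,Kx)$ with $x\in\mathcal{W}$. By~\eqref{eq:scales} and~\eqref{eq:yz}, for large $N$,
\begin{equation*}
|\eta^\top(F-\mu_NI)x|\le C_1\beta\rho^{-N}|x|.
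\end{equation*}
The matrix $(F-\mu_NI)^{-1}$ preserves $\mathcal{W}$ and has operator norm at most $2/\mu$. Hence $|\eta^\top x_k^\circ|\le C_2\beta/\mu$ for $k=N+1,N+2$. The constants $C_1$ and $C_2$ do not depend on $\mu$ or $h$. For $v=v^\circ$, equation~\eqref{eq:jump} now gives
\begin{align*}
\eta^\top q_{N+2}&=(1+\mu_N)\eta^\top x_{N+2}-\mu_N\eta^\top x_{N+1}\\
&\ge(1+\mu-4C_2-o(1))\beta.
\end{align*}
This is positive if $\mu>4C_2$ and $N$ is large. Fix such an $N$, and let $v\to v^\circ$ through values that give controllable models. By Lemma~\ref{le2}, $|u_{N+2}|\to\infty$.

\emph{Step 5: the plant.}
The required values $r(z_N)$ and $r(z_{N+1})$ are $O(\beta)$. The points $z_N$ and $z_{N+1}$ are at distance at least $C^{-1}\rho^N$ from each other, from the origin, and from all earlier points. Realize the two values by smooth bumps whose disjoint supports have radius of order $\rho^N$ and avoid those other points. By~\eqref{eq:scales}, their second derivatives tend to zero as $N\to\infty$.

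Repeat this construction for $j=1,2,\dots$, making $|u_{N+2}|\ge j$ and the second derivatives at most $L/j$. Take $|z_{-1}^{(j)}|\le1/j$. Take it so small that the new points $z_{-1},\dots,z_{N+1}$ and the new supports lie in a ball around the origin that misses all earlier points and supports. The runs then do not affect one another. The sum $r$ of all the bumps is $C^2$, vanishes to second order at the origin, and has an $L$-Lipschitz Jacobian.\hfill$\blacksquare$

\begin{remark}
For a sampling period $\Delta t$, write $\rho=e^{-\Delta t/T_c}$ and $\kappa=e^{-\Delta t/T_m}$. The condition $\kappa>\rho^4$ becomes $T_m>T_c/4$. The memory of the estimator must exceed one quarter of the slowest closed-loop time constant. Faster sampling improves the incremental model, but with $\kappa<1$ and $T_c$ fixed it eventually violates this condition.\hfill$\square$
\end{remark}

\section{Examples}
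The nonlinearity in Theorem~\ref{th3} is tailored to the algorithm, and the bad initial conditions may form a very thin set. This section shows that the same threshold occurs for fixed quadratic plants.

\subsection{A quadratic plant without projection}
Given $\rho\in(0,1)$, put
\begin{equation*}
H:=\begin{bmatrix}0&4/\sqrt\gamma\\0&0\end{bmatrix},\quad p:=\frac{(1,1)}{\sqrt2},\quad v:=(\rho^2I-H)p.
\end{equation*}
Consider the plant with state $(\xi,y,w)\in\R\times\R^2\times\R$ given by
\begin{equation}\label{eq:exA}
\xi^+=\rho\xi,\quad y^+=Hy+\xi^2v,\quad w^+=u,
\end{equation}
with $Q=I$ and $R=1$. Here $K=0$ and $\rho(\Theta)=\rho$.

\begin{proposition}\label{pr3}
Let $\kappa\le\rho^4$, $\hT_0=\Theta$, and $\Lambda_0=I$. For every $\xi\ne0$, the unprojected run of~\eqref{eq:exA} from $z_{-1}=(\xi,\xi^2p,0,0)$ reaches a model outside $\mathcal{S}$.\hfill$\square$
\end{proposition}

\textit{Proof.}
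Suppose that the run is defined forever. By induction, $y_k=\xi_k^2p$, $w_k=u_k=0$, and the estimated $(\xi,y)$ subsystem stays decoupled from $(w,u)$. Put $d_j:=\xi_j^2-\xi_{j-1}^2$. The batch form of~\eqref{eq:rls} shows that the estimated equation for $y$ is
\begin{equation*}
y^+=\theta_kv\xi+(H+t_kvp^\top)y,
\end{equation*}
where $(\theta_k,t_k)$ minimizes
\begin{equation*}
\textstyle\theta^2+t^2+\sum_{j<k}\kappa^{-j-1}\big((1-t)d_j-\theta\Delta\xi_j\big)^2.
\end{equation*}
Thus $t_k=\sigma_k/(1+\sigma_k)$, where
\begin{equation*}
\textstyle\sigma_k:=\min_\theta\big[\theta^2+\sum_{j<k}\kappa^{-j-1}(d_j-\theta\Delta\xi_j)^2\big].
\end{equation*}
If the nondecreasing sequence $\sigma_k$ were bounded, a limit point $\theta$ of the minimizers would make the infinite series converge. This is impossible for $\kappa\le\rho^4$, since $d_j$ and $\Delta\xi_j$ are nonzero multiples of $\rho^{2j}$ and $\rho^j$. Hence $t_k\to1$.

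The matrix $H+vp^\top$ has eigenvector $p$ with eigenvalue $\rho^2$. By its trace, the other eigenvalue is $-2/\sqrt\gamma$. The subsystem is uncontrolled, so $\hT_k\notin\mathcal{S}$ for large $k$, a contradiction.\hfill$\blacksquare$

The spurious eigenvalue $\rho^2$ is the Koopman eigenvalue of the parabola $y=\xi^2p$, familiar from~\cite{Brunton}. The example also shows that the conclusion of~\cite[Lemma~1]{Meng} needs further hypotheses in closed loop. Combining Proposition~\ref{pr3} with Theorem~\ref{th1} gives the exact condition, including the boundary case.

\begin{corollary}\label{cor}
Fix $\rho\in(0,1)$ and $\kappa\in(0,1]$. The unprojected algorithm with $\hT_0=\Theta$ is locally robustly stable for all dimensions and all data $(\Theta,L,Q,R,\gamma,\Lambda_0)$ with $\rho(\Theta)=\rho$ if and only if $\kappa>\rho^4$.\hfill$\square$
\end{corollary}

\subsection{A quadratic plant with projection}
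Projection keeps the gains bounded, which rules out both failures above. It does not rule out the following one. The estimate alternates between two models, and each of them postpones the correction of an unstable mode to the next sample.

For a small $\delta>0$, now let $a:=1+\delta$ and $\rho:=1-\delta/4$. Consider the plant
\begin{equation}\label{eq:exB}
\begin{gathered}
\xi^+=\rho\xi,\quad\zeta^+=-\rho\zeta,\quad y^+=\xi\zeta,\quad w^+=\xi^2,\\
p_1^+=ap_2+u_1,\qquad p_2^+=ap_1+u_2,
\end{gathered}
\end{equation}
with $Q=\delta^2I$, $R=I$, and $\gamma=1$. Define the matrix $D$ by $Dz:=(0,0,0,y,u_1,-u_2)$, and let
\begin{equation*}
\mathcal{C}=\mathcal{K}:=\{\Theta+tD:|t|\le1\}.
\end{equation*}

\begin{theorem}\label{th4}
Fix a sufficiently small $\delta>0$ and any $\Lambda_0\succ0$. Then Assumption~\ref{as1} holds with $\bar\rho=\rho$. In particular, for $\rho^4<\kappa<1$ the algorithm is locally robustly stable from every $\hT_0\in\mathcal{K}$.

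For every $\kappa<\rho^4$ and $\hT_0=\Theta$, there is an open set of initial conditions, with the origin in its closure, from which the state of~\eqref{eq:exB} diverges exponentially. If $\rho^8\le\kappa<\rho^4$, this set contains all sufficiently small points of a nonempty open cone.\hfill$\square$
\end{theorem}

\textit{Proof.}
\emph{Step 1: the gains.}
In every model, the first four states are decoupled from $(p,u)$ and have eigenvalues $\pm\rho,0,0$. The two inputs have model gains $b_1=1+t$ and $b_2=1-t$. The Riccati equation of the $p$ subsystem has the solution $\delta\operatorname{diag}(\pi_1,\pi_2)$ if
\begin{equation*}
\pi_1=\delta+\frac{a^2\pi_2}{1+\delta b_2^2\pi_2},\quad\pi_2=\delta+\frac{a^2\pi_1}{1+\delta b_1^2\pi_1}.
\end{equation*}
Take the difference of these equations, and their sum divided by $\delta$. At $\delta=0$ the resulting system has the nondegenerate root
\begin{equation*}
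\pi_1=\pi_2=\pi(t):=\frac{1+\sqrt{2+t^2}}{1+t^2}\in(1.36,2.42).
\end{equation*}
The implicit function theorem gives a positive solution, analytic in $(\delta,t)$. With $\hT_k=\Theta+t_kD$, the inputs are
\begin{align*}
u_{1,k}&=-\ell(t_k)(ap_{2,k}-t_ku_{1,k-1}),\\
u_{2,k}&=-\ell(-t_k)(ap_{1,k}+t_ku_{2,k-1}),
\end{align*}
where $\ell(t):=\delta b_1\pi_1/(1+\delta b_1^2\pi_1)$. Thus $\ell(-1)=0$, and $\ell(t)=\delta(1+t)\pi(t)+O(\delta^2)$ in $C^1[-1,1]$. For small $\delta$ and $0\le\tau\le1$,
\begin{equation}\label{eq:ell}
0\le\ell\le5\delta,\qquad2\delta\tau\le\ell(\tau)-\ell(-\tau)\le6\delta\tau.
\end{equation}

The optimal closed loop of the model's $p$ subsystem has spectral radius $1-\delta\sqrt{2+t^2}+O(\delta^2)$. Hence $\bar\rho=\rho$. At a fixed vector of $M(\Theta+tD)$, the first four states vanish, and eliminating $u$ and $p_2$ gives
\begin{equation*}
p_1=\big(1+2\delta-2\delta\pi(t)+O(\delta^2)\big)p_1.
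\end{equation*}
Since $\pi>1.36$, the vector is zero. This proves Assumption~\ref{as1}, and Theorem~\ref{th2} gives the first claim. For later use, put $\lambda:=1-\delta$ and note that
\begin{equation}\label{eq:rates}
0<a(1-\ell(1))<a(1-\ell(0))<\lambda<\rho^3.
\end{equation}

\emph{Step 2: the estimator.}
Let $b:=\rho^4/\kappa>1$ and $t_0=0$. Write $\epsilon:=|\xi_{-1}|$ and $\vartheta:=|(p_{-1},u_{-1})|$. For a small $c>0$, consider the open cone of initial conditions defined by
\begin{gather*}
c\epsilon<|\zeta_{-1}|<2c\epsilon,\qquad|y_{-1}|,\ |w_{-1}|,\ \vartheta<\epsilon,\\
|p_{2,0}|/2<|p_{1,0}|<2|p_{2,0}|.
\end{gather*}
If $\kappa<\rho^8$, require also $\vartheta<\epsilon^3$. Below, $c$ is fixed first and then $\epsilon\to0$.

Put $S_k:=\kappa^{-k}\|D\|^2_{\Lambda_k^{-1}}$ and $g_k:=\kappa^{-k-1}\Delta(\xi^2)_k\,\Delta y_k$. On the segment $\mathcal{K}$, the estimator is
\begin{align*}
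S_{k+1}&=S_k+\kappa^{-k-1}(|\Delta y_k|^2+|\Delta u_k|^2),\\
t_{k+1}&=\operatorname{sat}\big((S_kt_k+g_k)/S_{k+1}\big),
\end{align*}
where $\operatorname{sat}$ clips to $[-1,1]$. We have $|g_0|=O(\epsilon^3)$. For $k\ge1$, the numbers $g_k$ alternate in sign, and $|g_k|=G_k:=G_0b^k$ with $G_0$ of exact order $\epsilon^4$. Choose $c$ so small that
\begin{equation}\label{eq:yinfo}
\textstyle\sum_{j=1}^k\kappa^{-j-1}|\Delta y_j|^2\le G_k/8\quad\text{for all }k.
\end{equation}
This is possible because the $j$th term is $G_j|\zeta_{-1}/\xi_{-1}|$ times a constant that depends only on $\rho$.

Let $\varsigma_k=\pm1$ be the alternating sequence with $\varsigma_{k+1}=\operatorname{sign}g_k$ for $k\ge1$. Put $\tau_k:=\varsigma_kt_k$. Then
\begin{equation}\label{eq:tau}
\tau_{k+1}=\operatorname{sat}\big((G_k-S_k\tau_k)/S_{k+1}\big),\quad k\ge1.
\end{equation}
By induction, $-|g_0|\le S_k\tau_k\le G_{k-1}+|g_0|$ for $k\ge1$. Let $k_1=O(\ln(1/\epsilon))$ be the first index with $G_{k_1}\ge8S_0$. Since $S_k\ge S_0$,
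\begin{equation}\label{eq:sums}
\sum_{k\le k_1}|\tau_k|\le C,\qquad\sum_{k\le k_1}\max\{-\tau_k,0\}=o(1).
\end{equation}

Relabel the controlled variables as
\begin{equation*}
(\chi_k,\chi_k',v_k,v_k'):=\begin{cases}(p_{1,k},p_{2,k},u_{2,k},u_{1,k}),&\varsigma_k=1,\\(p_{2,k},p_{1,k},u_{1,k},u_{2,k}),&\varsigma_k=-1.\end{cases}
\end{equation*}
They satisfy $\chi_{k+1}=a\chi_k+v_k$ and $\chi_{k+1}'=a\chi_k'+v_k'$, with
\begin{equation}\label{eq:threads}
\begin{aligned}
v_k&=-\ell(-\tau_k)(a\chi_k+\tau_kv_{k-1}'),\\
v_k'&=-\ell(\tau_k)(a\chi_k'-\tau_kv_{k-1}).
\end{aligned}
\end{equation}

\emph{Step 3: $\tau_k=1$ for all $k>k_1$.}
Let $k\ge k_1$, and suppose that $\tau_j=1$ for $k_1<j\le k$. Up to time $k_1$, the $(p,u)$ subsystem is a perturbation of a constant system with spectral radius $a(1-\ell(0))$. By~\eqref{eq:sums}, the perturbations have bounded sum. After time $k_1$ we have $v_j=0$, and one step later $\chi_j'$ starts to decay at the rate $a(1-\ell(1))$. Hence~\eqref{eq:rates} gives $|u_j|\le C\vartheta\lambda^j$ for $j\le k$, and
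\begin{equation*}
I_k:=\sum_{j\le k}\kappa^{-j-1}|\Delta u_j|^2\le C\vartheta^2\sum_{j\le k}(\lambda^2/\kappa)^j.
\end{equation*}
If $\vartheta<\epsilon^3$, then $I_k\le C\epsilon^2G_k$. If $\kappa\ge\rho^8$, then $\lambda^2/\kappa<b^\theta$ for some $\theta\in(0,1/2)$, so $I_k\le C\epsilon^{2-4\theta}G_k^\theta$. In both cases $I_k=o(1)(1+G_k)$, uniformly in $k$.

Together with~\eqref{eq:yinfo} and $\Delta y_0=O(\epsilon)$, this gives
\begin{equation*}
S_k\le S_{k+1}\le2S_0+G_k/4\le G_k/2.
\end{equation*}
By~\eqref{eq:tau}, $\tau_{k+1}=1$, which completes the induction. Consequently $\chi_{k+1}=a\chi_k$ for all $k>k_1$.

\emph{Step 4: $\chi_k$ never vanishes.}
Let $m_k:=\max\{1,|\chi_k'/\chi_k|\}$, so that $m_0<2$. We show inductively that $\chi_k\ne0$, that $m_k\le3$, and that $|v_{k-1}|,|v_{k-1}'|\le20\delta|\chi_k|$ for $k\ge1$. The last bound is not needed at $k=0$, since $\tau_0=0$.

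Given these statements at time $k$, equations~\eqref{eq:ell} and~\eqref{eq:threads} yield $|v_k|,|v_k'|\le16\delta|\chi_k|$ and
\begin{align*}
|\chi_{k+1}|&\ge\big(a-a\ell(-\tau_k)-100\delta^2|\tau_k|\big)|\chi_k|,\\
|\chi_{k+1}'|&\le\big(a-a\ell(\tau_k)+100\delta^2|\tau_k|\big)m_k|\chi_k|.
\end{align*}
For small $\delta$, the first inequality gives $\chi_{k+1}\ne0$ and the input bounds. By~\eqref{eq:ell}, $m_{k+1}\le m_k$ if $\tau_k\ge0$, and $m_{k+1}\le(1+|\tau_k|)m_k$ otherwise. Step~3 and~\eqref{eq:sums} then give $m_{k+1}\le2e^{o(1)}\le3$.

Thus $\chi_{k_1+1}\ne0$, and the state grows at least like a positive multiple of $a^k$.\hfill$\blacksquare$

\section{Conclusions}
For noise-free plants with a Lipschitz Jacobian, the forgetting factor that guarantees local stability of incremental policy iteration has the critical value $\rho^4$. Above it, the algorithm needs no probing signal. It is nearly optimal from an accurate model, and under the hypotheses of Theorem~\ref{th2} it recovers from a destabilizing policy. Below it, the curvature of the plant alone can destroy stability, even with an exact initial model and parameter projection.

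The guarantees are local and do not cover persistent disturbances. Theorem~\ref{th3} leaves open the threshold of an individual linearization with several inputs or with fewer states than it requires. The behavior of an individual linearization at $\kappa=\rho^4$ is also open in general.

\end{document}
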